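# Tight Speed Augmentation Bounds for Single-Machine Scheduling with Chains and Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling the queues of one software robot in Robotic Process Automation (RPA) is the intractable problem $1|\mathrm{chains},r_j,d_j|*$. We ask how much faster the machine must be before an efficient algorithm can schedule every instance that is feasible at unit speed. Without precedences, constant speed is known to suffice. For $n$ jobs in chains, we show that the speed needed in polynomial time is $\Theta(\log n/\log\log n)$, unless P = NP. For $k$ chains, speed $s\le k$ can be attained with $n^{O(k/s)}$ dependence on $n$ in the running time, and this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Both lower bounds hold with two processing times and two window sizes. Without these two restrictions, the first also holds for algorithms that may use any fixed number of machines. For general precedences, speed $\log^{2-\varepsilon}n$ is necessary unless NP has quasi-polynomial-time algorithms.

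**Keywords:** Scheduling, Precedences, Resource Augmentation, Hardness of Approximation, Parameterized Complexity

## 1. Introduction

In an RPA system, software robots take items from queues and process them without interruption. The items of a queue must be served in order. Each item has an arrival time and a deadline set by a service level agreement. Dvořák, Novák, Šůcha, Knop and Hanen (2026) model one robot by $1|\mathrm{chains}(k),r_j,d_j|*$. In this problem, $n$ jobs with time windows form $k$ chains and must be scheduled on a single machine. They prove that it is XNLP-hard parameterized by $k$, even with two processing times and two window sizes.

Their reduction leaves the machine no idle time, whereas an operator would normally keep capacity in reserve. One could therefore hope that the hardness disappears once the robot is somewhat faster than necessary, or once a few more robots are licensed. For independent jobs this hope is justified: a constant factor of either resource makes a polynomial-time algorithm possible.

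This paper shows that queues behave differently. Unless P = NP, no constant speed suffices, even together with a constant number of extra robots. We determine the speed that is needed, up to a constant factor. We also determine how speed trades against running time when there are few queues.

## 2. Related work

### Robotic process automation

Séguin et al. (2021) minimize the number of robot licenses by integer programming, without precedences. Dvořák et al. (2026) study the sequencing problem. Besides the hardness above, they give an exact $n^{O(w)}$ algorithm for precedences of width $w$. They also exclude running time $f(k)n^{o(k)}$ under the Exponential Time Hypothesis (ETH).

### Scheduling

Speed augmentation goes back to Kalyanasundaram and Pruhs (2000). The closest earlier result is due to Bansal et al. (2007). They schedule any feasible set of independent jobs with time windows non-preemptively, in polynomial time and at constant speed. Im et al. (2015) give quasi-polynomial-time algorithms with constant speed for parallel machines. Chuzhoy et al. (2004) schedule independent jobs on $O(1)$ unit-speed machines whenever one machine is enough.

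With precedences, Kulkarni and Li (2018) study speed augmentation for flow time, and Das and Sun (2025) prove hardness of approximating the makespan under resource constraints. We know of no published superconstant lower bound on the speed needed for $1|\mathrm{prec},r_j,d_j|*$.

Our reductions pass through a load-balancing problem related to vector scheduling (Chekuri and Khanna, 2004; Sandeep, 2021) and to routing with congestion. For directed routing, Chuzhoy et al. (2007) prove $\Omega(\log n/\log\log n)$ hardness under an assumption stronger than P ≠ NP.

### Parameterized complexity

The hardness proof of Dvořák et al. starts from Binary Shuffle Product. That problem is W[2]-hard (van Bevern et al., 2016) and XNLP-complete (Bodlaender and Mallem, 2026). These two proofs store a value as the lag of a word behind the target word, and repeat all checks until some repetition sees no lag change. The counter machines of Bodlaender et al. (2024) work similarly. We use this idea and the guard jobs of Dvořák et al. Our addition is a way to preserve the lags on much faster machines.

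## 3. Contribution and outline

The main result has two halves. For chains, a deterministic polynomial-time algorithm needs only speed $O(\log n/\log\log n)$ (Theorem 15). A small constant multiple of that speed is NP-hard to attain (Theorem 7).

For $k$ chains and speed $s\le k$, the exponent of $n$ in the running time is $O(k/s)$ (Theorem 16). Under ETH it is $\Omega(k/s)$ once $k/s$ exceeds an absolute constant (Theorem 10). The case $s=1$ recovers the known exponent $\Theta(k)$. Table 1 lists all results. For unit-speed machines, and for general precedences in terms of $n$, we do not prove matching upper bounds.

**Table 1.** Resources needed to schedule an instance that is feasible on one unit-speed machine. QP denotes deterministic quasi-polynomial time.

| Precedences | Machines | Speed | Result | Reference |
|---|---|---|---|---|
| none | 1 | $O(1)$ | polynomial | Bansal et al. (2007) |
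| none | $O(1)$ | 1 | polynomial | Chuzhoy et al. (2004) |
| $k$ chains | 1 | 1 | XNLP-hard | Dvořák et al. (2026) |
| chains | 1 | $O(\log n/\log\log n)$ | polynomial | Theorem 15 |
| chains | fixed $m$ | $\varepsilon_m\log n/\log\log n$ | NP-hard | Theorem 7 |
| chains | $\varepsilon_0\sqrt{\log n/\log\log n}$ | 1 | not polynomial unless NP ⊆ QP | Theorem 7 |
| $k$ chains | 1 | any constant | W[1]-hard | Theorem 8 |
| $k$ chains | 1 | $s\le k$ | exponent $\Theta(k/s)$ under ETH | Theorems 10, 16 |
| general | 1 | $\log^{2-\varepsilon}n$ | not in QP unless NP ⊆ QP | Theorem 13 |
| width $w$ | 1 | $\min\{13w,p_{\max}\}$ | polynomial | Theorem 17 |

Section 4 gives the definitions and the results we cite. Sections 5 and 6 contain the lower and upper bounds. Section 7 returns to RPA, and Section 8 lists open questions.

## 4. Preliminaries

### General notation

We write $[a]=\{1,\dots,a\}$. Logarithms are binary. The width $w$ of a partial order is the size of its largest antichain.

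### Scheduling

An instance has $n$ jobs and a strict partial order $\prec$ on them. Job $j$ has an integer processing time $p_j\ge1$ and a window $[r_j,d_j]$ with nonnegative integer endpoints. Its window size is $d_j-r_j$.

An *$(m,s)$-schedule* gives each job one of $m$ machines and an execution interval of length $p_j/s$ inside its window. Intervals on the same machine have disjoint interiors. If $i\prec j$, then $i$ ends no later than $j$ starts. The *midpoint* of a job is the midpoint of its execution interval. An instance is *feasible* if it has a $(1,1)$-schedule.

An *$s$-speed algorithm* returns a $(1,s)$-schedule or correctly reports that the instance is not feasible. The promise problem $\mathrm{Gap}(m,s)$ asks to distinguish feasible instances from those with no $(m,s)$-schedule. Every $s$-speed algorithm solves $\mathrm{Gap}(1,s)$. When $m$ or $s$ is a function of the instance, values below 1 are read as 1, and $m$ is rounded down.

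### Gap problems

A Label Cover instance is a bipartite graph with a label set at each vertex. Each edge $e=uv$, with $u$ on the left, carries a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The size $N$ bounds the numbers of vertices, edges and labels.

**Theorem 1** (Dinur and Steurer, 2014, building on Moshkovitz and Raz, 2010). *It is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $1/\log^3N$ fraction.*

A binary constraint satisfaction problem (CSP) is *$s$-list satisfiable* if each variable can be given a list of at most $s$ values such that every constraint is satisfied by some pair from its two lists.

**Theorem 2** (Guruswami, Ren and Sandeep, 2024). *For every fixed $s$, distinguishing satisfiable binary CSPs from those that are not $s$-list satisfiable is W[1]-hard parameterized by the number of variables.*

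**Theorem 3** (Petrank, 1994). *For some $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

### Exponential Time Hypothesis

ETH (Impagliazzo et al., 2001) states that, for some $\delta_0>0$, no algorithm solves 3-SAT on $N$ variables in time $2^{\delta_0N}\mathrm{poly}(N)$.

## 5. Hardness results

All our lower bounds use one reduction, which starts from the following problem.

> **Min-Max Load**
>
> *Input:* Variables $x_1,\dots,x_K$ with domain $\{0,\dots,D-1\}$. Tests $t\in[M]$, each given by tables $\omega_{t,i}\colon\{0,\dots,D-1\}\to\{0,\dots,W\}$ for $i\in[K]$. A set of *links*, which are inequalities $x_i-x_{i'}\le a$ with $a\in\{0,\dots,D-1\}$.
>
> *Output:* The minimum, over assignments satisfying all links, of the *load* $\max_t\sum_i\omega_{t,i}(x_i)$.

We assume $M,W\ge1$. Links are used only in Section 5.3. Without links, variables may have different nonempty domains, since a domain can be padded by repeating a value.

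Each variable becomes a chain that alternates between short and long jobs. Guards exclude long jobs from certain regions of time. Each run of short jobs is too large to avoid those regions. As a result, a chain advances by at most one block per frame, even at speed $s$.

**Construction 1.** Given an instance of Min-Max Load and positive integers $c,m,s$, put
$$p=3s,\quad B=c+KW,\quad V=msB+1,\quad U=msKVp+1,\quad R=KD,\quad L=RMD.$$
We first describe a *template*. Its *short* jobs have processing time 1, and its *long* jobs have processing time $p$.

*Time line.* Starting at time 0, lay out frames $0,\dots,L+D-1$. Each frame consists of a comb, a test bay, a second comb and a main bay, in this order.

- A *comb* is a closed interval of $2KU+1$ unit slots. The odd-numbered slots are its *teeth*. The other $KU$ slots are *free*.
- A *test bay* is an open interval. Its length is $cp$ in frames $D,2D,\dots,L$, and $Bp$ in all other frames.
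- A *main bay* is an open interval of length $KVp$.

Let $T$ be the total length. The combs and bays partition $[0,T)$.

*Chains.* Variable $x_i$ gives a chain $Q_i$ made of blocks $0,\dots,L$. All its jobs have window $[0,T]$. A block consists of four runs, in this order: $U$ short jobs, a *payload* of long jobs, $U$ short jobs, and $V$ long jobs.

Block 0 has an empty payload. Every $j\in[L]$ can be written uniquely as $j=gD-x$ with $g\in[RM]$ and $0\le x<D$. The payload of block $j$ of $Q_i$ then has $\omega_{t,i}(x)$ jobs, where $t\equiv g\pmod M$.

*Links.* For every link $x_i-x_{i'}\le a$ and every $j\in\{0,MD,\dots,(R-1)MD\}$, the last job of block $j$ of $Q_i$ precedes the first job of block $j+a+1$ of $Q_{i'}$. These arcs increase the block number, so they create no cycle.

*Guards.* Let $\mathcal I_0$ be a single unit job with window $[0,1]$. For $h\ge1$, obtain $\mathcal I_h$ by multiplying all times in the template by $T^{h-1}$ and placing a translated copy of $\mathcal I_{h-1}$ in every tooth. The output is $\mathcal I_m$.

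The construction takes time $(2KDMWcms)^{O(m)}$, even with numbers written in unary. Without links, the precedences are chains.

The instance $\mathcal I_1$ has processing times $\{1,3s\}$ and window sizes $\{1,T\}$. Its copies of $\mathcal I_0$ have disjoint windows, so joining them into one chain in time order changes nothing. Without links, $\mathcal I_1$ thus has $K+1$ chains.

**Lemma 4.** *If the minimum load is at most $c$, then $\mathcal I_m$ is feasible. If it exceeds $msc$, then $\mathcal I_m$ has no $(m,s)$-schedule.*

*Proof.* Let $x$ satisfy the links and have load at most $c$. Run block $j$ of $Q_i$ in frame $j+x_i$. Its four runs go to the four parts of the frame, using only free slots in the combs.

A frame receives at most one block of each chain. Hence the combs, the main bays and the test bays of length $Bp$ have enough room. Frame $gD$ receives block $gD-x_i$ of each $Q_i$. Its test bay therefore gets $\sum_i\omega_{t,i}(x_i)\le c$ long jobs, where $t\equiv g\pmod M$. The arcs of a link are respected because $j+x_i<j+a+1+x_{i'}$. No tooth is used, so by induction every $\mathcal I_h$ is feasible.

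Now let the minimum load exceed $msc$. We show by induction on $h\le m$ that $\mathcal I_h$ has no $(h,s)$-schedule. For $h=0$ there is a job but no machine. Suppose that $h\ge1$ and that such a schedule exists. Measure time in the units of the outermost template. Its long jobs last 3 units and its short jobs last $1/s$.

**Claim 1.** *Every long job has its midpoint in a bay. A bay of length $bp$ contains at most $msb$ midpoints of long jobs and at most $msbp$ midpoints of short jobs.*

*Proof.* Every point of a comb is within distance $1/2$ of a tooth. A long job with its midpoint in a comb would therefore cover a whole tooth. The copy of $\mathcal I_{h-1}$ in that tooth would run on the other $h-1$ machines, contrary to the induction hypothesis.

On one machine, midpoints of long jobs are at least 3 apart. An open interval of length $bp=3sb$ contains at most $sb$ of them. Midpoints of short jobs are at least $1/s$ apart, so it contains at most $sbp$ of those. There are $h\le m$ machines. ∎

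The *span* of a nonempty run is the closed interval between its first and last midpoints. Along a chain, the spans are disjoint and appear in order.

Every bay has length at most $KVp$. By Claim 1 and the choice of $U$, the span of a short run lies in no single bay, so it meets a comb.

The span of the last run of a block meets a main bay. Otherwise it would lie in the first three parts of one frame, and its $V>msB$ midpoints would all be in one test bay. For block $j$ of $Q_i$, choose a point $z_i(j)$ of this span in a main bay. Define the *lag* $\tau_i(j)$ so that $z_i(j)$ lies in frame $j+\tau_i(j)$.

**Claim 2.** *If all of block $j$ of $Q_i$ precedes all of block $j'$ of $Q_{i'}$, then $j+\tau_i(j)<j'+\tau_{i'}(j')$.*

*Proof.* The span of the first run of the later block lies strictly between $z_i(j)$ and $z_{i'}(j')$, and it meets a comb. So $z_{i'}(j')$ lies in a later main bay than $z_i(j)$. ∎

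By Claim 2, each $\tau_i$ is nondecreasing. Also $\tau_i(0)\ge0$ and $\tau_i(L)\le D-1$. The sum of the lags thus increases at most $K(D-1)<R$ times. Hence there is $j_0\in\{0,MD,\dots,(R-1)MD\}$ such that every $\tau_i$ has a constant value $x_i$ on $j_0,\dots,j_0+MD$. Applying Claim 2 to the link arcs that leave block $j_0$ shows that $x$ satisfies all links.

Fix a test $t$ and put $g=j_0/D+t$. For a chain $Q_i$, consider block $j=gD-x_i$. We have $j_0<j\le j_0+MD$, so $z_i(j-1)$ and $z_i(j)$ lie in the main bays of frames $gD-1$ and $gD$. The spans of both short runs of block $j$ lie between these two points. Each of them therefore meets a comb of frame $gD$.

The midpoints of the payload lie between these two spans and, by Claim 1, in a bay. This can only be the test bay of frame $gD$, which has length $cp$. Claim 1 now gives $\sum_i\omega_{t,i}(x_i)\le msc$. As $t$ was arbitrary, $x$ has load at most $msc$, a contradiction. ∎

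### 5.1. Hardness for chains

A *comparison* of order $q$ is a list of expressions $f_1(x_{i_1}),\dots,f_q(x_{i_q})$ with values in $[N]$. A variable may occur more than once. The next gadget is a variant of the partition systems of Feige (1998). It hashes by residues, as Fredman et al. (1984) do.

**Lemma 5.** *Let $q\ge2$ and $N\ge4$. A comparison of order $q$ can be replaced by $(q^2\log N)^{O(q)}$ explicit tests, with entries at most $q$, that have two properties. If the $q$ values are equal, each test has sum at most 1. If they are pairwise distinct, some test has sum $q$.*

*Proof.* Let $y=\lceil q^2\log N\rceil$. For every modulus $\mu\le y$ and all pairwise distinct residues $a_1,\dots,a_q$ modulo $\mu$, create a test that counts the indices $l$ with $f_l(x_{i_l})\equiv a_l\pmod\mu$. Equal values match at most one residue.

If the values are distinct, the product of their pairwise absolute differences is positive and smaller than $N^{q^2}\le2^y$. For $y\ge7$ we have $\operatorname{lcm}(1,\dots,y)\ge2^y$ (Nair, 1982). So some $\mu\le y$ does not divide this product. The values are distinct modulo $\mu$, and their residues define a test with sum $q$. ∎

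**Lemma 6.** *Given a Label Cover instance of sufficiently large size $N$ and an integer $2\le q\le1+\log N/\log\log N$, one can build in time $N^{O(1)}$ an instance of Min-Max Load without links. Its minimum load is at most 1 in the first case of Theorem 1 and at least $q$ in the second.*

*Proof.* The variables are the left vertices, and their values are labels. Fix a prime $P$ with $N\le P\le2N$.

Consider a right vertex $v$ with $\Delta\ge1$ edges, numbered from 0. For $a,b\in\{0,\dots,P-1\}$ and $l\in[q]$, let $e_l=u_lv$ be the edge with number $((a+bl)\bmod P)\bmod\Delta$. Apply Lemma 5 to the comparison $\pi_{e_1}(x_{u_1}),\dots,\pi_{e_q}(x_{u_q})$. Doing this for all $v,a,b$ gives $N^{O(1)}$ tests, by the bound on $q$.

If a labeling satisfies all edges, the values in each comparison are equal, and the load is at most 1.

In the second case, fix any assignment $x$. Give each right vertex the label that is projected to it most often. This labeling satisfies at most a $1/\log^3N$ fraction of the edges. So at some vertex $v$, every label is projected by at most $\Delta/\log^3N$ edges.

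For uniformly random $a,b$, the edges $e_l$ at $v$ are pairwise independent. Each equals a given edge with probability at most $2/\Delta$. Two values of the comparison therefore coincide with probability at most $2/\log^3N$. Since $q^2<\log^3N$, some choice of $a,b$ makes all $q$ values distinct. The load of $x$ is then at least $q$. ∎

**Theorem 7.** *The following hold for instances whose precedences are chains.*

*(a) For every fixed integer $s\ge1$, $\mathrm{Gap}(1,s)$ is strongly NP-hard, even with $p_j\in\{1,3s\}$ and two window sizes.*

*(b) For every fixed $m\ge1$ there is $\varepsilon_m>0$ such that $\mathrm{Gap}(m,\varepsilon_m\log n/\log\log n)$ is strongly NP-hard. For $m=1$ this holds with two processing times and two window sizes.*

*(c) There is $\varepsilon_0>0$ such that $\mathrm{Gap}(\varepsilon_0\sqrt{\log n/\log\log n},\,1)$ has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

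*Proof.* Let $m,s$ be positive integers with $ms\le\log N/\log\log N$. Apply Lemma 6 with $q=ms+1$, and then Construction 1 with $c=1$. By Lemma 4, this reduces the problem of Theorem 1 to $\mathrm{Gap}(m,s)$. The running time and the number $n$ of jobs are at most $N^{Cm}$ for an absolute constant $C\ge1$.

For (a), take $m=1$.

For (b), take $s=\lfloor\log N/(m\log\log N)\rfloor$. Then $\log n/\log\log n\le Cm\log N/\log\log N=O(m^2s)$.

For (c), take $s=1$ and $m=\lfloor\log N/\log\log N\rfloor$. Then $\log n\le C\log^2N/\log\log N$, which gives $\log n/\log\log n=O(m^2)$. ∎

### 5.2. Hardness parameterized by the number of chains

**Theorem 8.** *For every fixed integer $s\ge1$, $\mathrm{Gap}(1,s)$ on $k$ chains is W[1]-hard parameterized by $k$, even with $p_j\in\{1,3s\}$ and two window sizes.*

*Proof.* Take a CSP from Theorem 2. Intersecting the constraints on the same pair of variables preserves both cases. We may thus assume that the number of constraints is bounded in terms of the parameter. We may also assume that each constraint has a satisfying pair.

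Create one Min-Max Load variable per constraint, whose values are the satisfying pairs. For each CSP variable $v$ and each $s+1$ constraints containing $v$, compare the values they give to $v$ using Lemma 5.

A satisfying assignment has load at most 1. Conversely, under an assignment of load at most $s$, every $v$ receives at most $s$ distinct values. These lists show that the CSP is $s$-list satisfiable. Construction 1 with $c=m=1$ and Lemma 4 complete the reduction. ∎

To find the right exponent, we distribute a truth assignment among the chains by a Reed–Solomon code. Any $\ell$ chains then determine it, although each stores only a $1/\ell$ fraction of its bits. Tests that collect a short message from every variable are in the spirit of Karthik, Laekhanukit and Manurangsi (2019).

**Construction 2.** Fix integers $K\ge\ell\ge2$. Let $F$ be a 3-CNF formula with $N$ variables and put $b=\lceil N/\ell\rceil$. Add unused variables so that there are $\ell b$. We may assume $2^b\ge K$.

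Let $\mathbb F$ be the field of order $2^b$, and choose distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$. Using a basis of $\mathbb F$ over $\mathbb F_2$, identify truth assignments with coefficient vectors of polynomials over $\mathbb F$ of degree less than $\ell$.

The variables $x_1,\dots,x_K$ have domain $\mathbb F$. For an $\ell$-element set $S\subseteq[K]$, interpolating the points $(\alpha_i,x_i)$ with $i\in S$ gives a truth assignment $z_S(x)$. By Lagrange's formula,
$$z_S(x)=\sum_{i\in S}\Lambda_{S,i}(x_i)$$
for explicit maps $\Lambda_{S,i}\colon\mathbb F\to\mathbb F_2^{\ell b}$.

A test specifies, for every $\ell$-element set $S$, a clause $C_S$ and bit vectors $y_{S,i}$ for $i\in S$. These vectors are indexed by the variables of $C_S$, and their sum must falsify $C_S$. In this test, $x_i$ contributes 1 if $\Lambda_{S,i}(x_i)$ agrees with $y_{S,i}$ on the variables of $C_S$ for every $S\ni i$. Otherwise it contributes 0. We include all such tests and no links.

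Thus $D\le2^{N/\ell+1}$ and $W=1$. Moreover $M\le(O(N^3)\cdot8^\ell)^{2^K}$, which is polynomial in $N$ for fixed $K$.

**Lemma 9.** *If $F$ is satisfiable, the minimum load is at most $\ell-1$. Otherwise it equals $K$.*

*Proof.* Let the polynomial $f$ represent a satisfying assignment, and put $x_i=f(\alpha_i)$. Then every $z_S(x)$ is that assignment. If all members of some $\ell$-element set $S$ contributed to one test, $z_S(x)$ would falsify $C_S$. So the load is at most $\ell-1$.

Let $F$ be unsatisfiable and let $x$ be arbitrary. For each $S$, choose a clause $C_S$ falsified by $z_S(x)$. Let $y_{S,i}$ be the restriction of $\Lambda_{S,i}(x_i)$ to the variables of $C_S$. All $K$ variables contribute to the resulting test. ∎

**Theorem 10.** *Assume ETH. There is $\delta>0$ such that, for all fixed integers $s\ge1$ and $k\ge s/\delta$, $\mathrm{Gap}(1,s)$ on $k$ chains cannot be solved in time $O(n^{\delta k/s})$. This holds even with $p_j\in\{1,3s\}$ and two window sizes.*

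*Proof.* We will choose $\delta\le1/3$. Put $K=k-1$ and $\ell=\lfloor K/s\rfloor$. Then
$$\ell\ge k/s-1\ge 2k/(3s)\ge2.$$
Apply Construction 2, followed by Construction 1 with $m=1$ and $c=\ell-1$. We have $K\ge s\ell>sc$. By Lemmas 9 and 4, this reduces 3-SAT to $\mathrm{Gap}(1,s)$ on $k$ chains.

The time of the reduction and the number of jobs are at most $2^{CN/\ell}\mathrm{poly}(N)$. Here $C$ is an absolute constant, and only the polynomial depends on $k$ and $s$. Since $\delta k/s\ge1$, an $O(n^{\delta k/s})$ algorithm would solve 3-SAT in total time
$$2^{(CN/\ell)\,\delta k/s}\,\mathrm{poly}(N)\le2^{3C\delta N/2}\,\mathrm{poly}(N).$$
For $\delta=\min\{1/3,\delta_0/(2C)\}$ this contradicts ETH. ∎

**Corollary 11.** *Assume ETH and let $s(k)=o(k)$. No $s(k)$-speed algorithm for $k$ chains runs in time $f(k)\cdot\mathrm{poly}(\text{input size})$, for any function $f$.*

*Proof.* The instances in Theorem 10 have size polynomial in $n$. Apply that theorem with speed $\lceil s(k)\rceil$ and a fixed $k$ for which $\delta k/\lceil s(k)\rceil$ exceeds both 1 and the resulting exponent of $n$. ∎

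### 5.3. Hardness for general precedences

Links let us arrange the variables in a tree. We place a copy of a hard instance at every node, as Halperin and Krauthgamer (2003) do for Group Steiner Tree.

**Construction 3.** Take a graph from Theorem 3 and extend each edge to a triple by a new vertex. Let $\Sigma$ be the resulting vertex set and $N=|\Sigma|$. A triple is *rainbow* if it has three different colors. In the first case of Theorem 3, some 3-coloring makes all triples rainbow. In the second, every 3-coloring fails on at least a $\gamma$ fraction of the triples.

Put $\eta=\sqrt{\gamma/6}$. For an integer $H\ge3/\eta$, let $s=\lfloor(\eta H/3)^2\rfloor$ and $D=3^H$.

There is a variable $x_u$ for every word $u$ over $\Sigma$ of length at most $H$. Links impose $0\le x_{uv}-x_u\le2\cdot3^{H-|uv|}$ for $|u|<H$ and $v\in\Sigma$. One *format test* charges $s+1$ for each $x_u$ that is not divisible by $3^{H-|u|}$.

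Suppose that the links hold and that this test has sum zero. Then
$$x_{uv}=x_u+\chi_u(v)\,3^{H-|uv|}$$
for some colorings $\chi_u\colon\Sigma\to\{0,1,2\}$. The $i$-th of the $H$ ternary digits of $x_{v_1\dots v_H}$, counted from the left, is $\chi_{v_1\dots v_{i-1}}(v_i)$.

Let $\mathbb F$ be the smallest field of characteristic 3 with more than $\max\{N,H^5\}$ elements, and regard $\Sigma$ as a subset of $\mathbb F$. A word $u=v_1\dots v_i$ defines the polynomial $u(\alpha)=\sum_lv_l\alpha^{l-1}$. Let $\mathcal F$ consist of the functions
$$f(u)=\Lambda(u(\alpha))+z,$$
where $\alpha\in\mathbb F$, $z\in\mathbb F_3$, and $\Lambda\colon\mathbb F\to\mathbb F_3$ is $\mathbb F_3$-linear.

Create a test for every sequence $(e_1,f_1),\dots,(e_H,f_H)$ of triples $e_i$ and functions $f_i\in\mathcal F$. Call a word $v_1\dots v_i$ *alive* if, for all $l\le i$,
$$v_l\in e_l\qquad\text{and}\qquad\chi_{v_1\dots v_{l-1}}(v_l)=f_l(v_1\dots v_{l-1}).$$
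The test counts the alive words of length $H$. The table of such a word $u$ reads the required colors from the digits of $x_u$. The whole instance has size $(NH)^{O(H)}$.

**Lemma 12.** *The minimum load is at most 1 in the first case of Theorem 3 and exceeds $s$ in the second.*

*Proof.* In the first case, let every $\chi_u$ be a coloring that makes all triples rainbow. In any test, an alive word of length less than $H$ has exactly one alive extension by a letter. So the load is 1.

In the second case, fix an assignment that satisfies the links. We may assume that the format test has sum zero. We choose $(e_i,f_i)$ inductively so that at least $\zeta_i=(1+\eta i/3)^2$ words of length $i$ are alive. The empty word gives the case $i=0$.

Take $Z=\lceil\zeta_{i-1}\rceil\le H^2$ alive words of length $i-1$. By averaging, some triple $e_i$ is not rainbow under $\chi_u$ for at least $\gamma Z$ of these words $u$.

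Two of the polynomials $u(\cdot)$ agree at fewer than $H$ points, and $|\mathbb F|>HZ^2$. Fix an $\alpha$ at which all $Z$ values differ. For uniformly random $\Lambda$ and $z$, the values $f(u)$ are then uniform and pairwise independent.

Let $Y_u$ be the number of $v\in e_i$ with $\chi_u(v)=f(u)$, and let $Y=\sum_uY_u$. Each $Y_u$ has mean 1. If $e_i$ is not rainbow under $\chi_u$, its color counts are $(2,1,0)$ or $(3,0,0)$, so $Y_u$ has variance at least $2/3$. Thus $Y$ has mean $Z$ and variance at least $2\gamma Z/3=4\eta^2Z$. Some $\Lambda$ and $z$ therefore give $|Y-Z|\ge2\eta\sqrt Z$.

For this $\Lambda$, the values of $Y$ at the three choices of $z$ sum to $3Z$. One of them is consequently at least
$$Z+\eta\sqrt Z\ge\bigl(\sqrt{\zeta_{i-1}}+\eta/3\bigr)^2=\zeta_i.$$
Take the corresponding function as $f_i$. The final test has sum at least $\zeta_H>s$. ∎

**Theorem 13.** *Let $0<\varepsilon<1$. For general precedences, $\mathrm{Gap}(1,\log^{2-\varepsilon}n)$ has no quasi-polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$. This holds with two processing times and two window sizes.*

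*Proof.* Use Construction 3 with $H=\lceil\log N\rceil^{\lceil2/\varepsilon\rceil}$, followed by Construction 1 with $c=m=1$. This takes quasi-polynomial time. By Lemmas 12 and 4, it reduces the problem of Theorem 3 to $\mathrm{Gap}(1,s)$ with $s=\Theta(H^2)$.

Finally, $\log n=O(H\log N)=O(H^{1+\varepsilon/2})$. Hence $\log^{2-\varepsilon}n=O(H^{2-\varepsilon^2/2})$, which is at most $s$ for large $N$. ∎

## 6. Algorithmic results

Throughout this section, numbers may be encoded in binary.

We first replace $r_j$ by $\max_{i\preceq j}r_i$ and $d_j$ by $\min_{i\succeq j}d_i$. This preserves all schedules at every speed. It also makes release times and deadlines nondecreasing along $\prec$. If some window is now shorter than the processing time of its job, we report infeasibility.

### 6.1. Cutting time into cells

A job cannot run across the entire window of another job. Chuzhoy et al. (2004) and Bansal et al. (2007) use restrictions of this kind to strengthen linear programs. We use this one to build a Whitney-type partition of the time line. Define
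$$\lambda(t)=\min_j\max\{t-r_j,\ d_j-t\}.$$
This is the radius of the smallest interval centered at $t$ that contains a window. The function $\lambda$ is 1-Lipschitz and is at least $1/2$.

Put $t_0=0$, and set $t_{a+1}=t_a+\lambda(t_a)/2$ as long as $t_a<d_{\max}$. The intervals $I_a=[t_a,t_{a+1}]$, for $a=0,\dots,A-1$, are the *cells*.

A *placement* is a map $\varphi$ from jobs to cell indices such that $I_{\varphi(j)}\subseteq[r_j,d_j]$, and $\varphi(i)\le\varphi(j)$ whenever $i\prec j$. Its *congestion* is
$$\max_a\ \frac1{|I_a|}\sum_{j:\,\varphi(j)=a}p_j.$$

**Lemma 14.** *The following hold for arbitrary precedences.*

*(a) There are $O(n\log(2d_{\max}))$ cells, and they can be computed in polynomial time.*

*(b) A placement of congestion at most $s$ yields a $(1,s)$-schedule.*

*(c) A feasible instance has a placement of congestion at most 13.*

*Proof.* (a) Charge step $a$ to a job $j$ attaining the minimum in $\lambda(t_a)$. The step either halves $d_j-t$ or multiplies $t-r_j$ by $3/2$. Before the step, the quantity in question equals $\lambda(t_a)$, so it lies between $1/2$ and $d_{\max}$. Both quantities are monotone in $t$. Each job is therefore charged $O(\log(2d_{\max}))$ times. Each step adds at most one bit of precision.

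(b) In each cell, run its jobs consecutively in an order consistent with $\prec$.

(c) We first show that every window contains a cell. Let $t_a$ be the first grid point with $t_a\ge r_j$. If $a>0$, then $\lambda(t_{a-1})\le d_j-t_{a-1}$, so $t_a\le(t_{a-1}+d_j)/2$. In all cases $t_a\le(r_j+d_j)/2$. It follows that $\lambda(t_a)\le d_j-t_a$, and so $I_a\subseteq[r_j,d_j]$.

Let $a_j$ and $b_j$ index the first and last cells inside the window of $j$. Take a feasible schedule, let $y_j$ be the midpoint of $j$, and define $c_j$ by $y_j\in[t_{c_j},t_{c_j+1})$. Since $y_j$ lies in the window, $a_j-1\le c_j\le b_j+1$. Set
$$\varphi(j)=\min\{\max\{c_j,a_j\},\,b_j\}.$$
The indices $a_j,b_j,c_j$ are all nondecreasing along $\prec$. Thus $\varphi$ is a placement, and $|\varphi(j)-c_j|\le1$.

Fix a cell $I_a$ of length $\rho$, so that $\lambda(t_a)=2\rho$. By the Lipschitz property, the preceding cell has length at most $2\rho$ and the next has length at most $3\rho/2$. Every job with $\varphi(j)=a$ therefore satisfies
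$$-2\rho\le y_j-t_a\le5\rho/2.$$
No window lies in the interior of the execution interval of $j$, so
$$p_j/2\le\lambda(y_j)\le2\rho+|y_j-t_a|.$$
Hence all these jobs run inside $[t_a-6\rho,\ t_a+7\rho]$. They do not overlap, so their total processing time is at most $13\rho$. ∎

### 6.2. Polynomial-time algorithm for chains

We apply randomized rounding of flows (Raghavan and Thompson, 1987), derandomized as in Raghavan (1988). The potential is chosen so that the guarantee depends on the number of jobs and not on the number of cells.

**Theorem 15.** *The problem $1|\mathrm{chains},r_j,d_j|*$ has a deterministic polynomial-time $O(\log n/\log\log n)$-speed algorithm.*

*Proof.* For a chain $Q$, build an acyclic graph with nodes $(a,i)$, where $0\le a\le A$ and $0\le i\le|Q|$. For $a<A$ and $i\le i'$, add an arc from $(a,i)$ to $(a+1,i')$ if both conditions hold:

- jobs $i+1,\dots,i'$ of $Q$ all have $I_a$ inside their windows;
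- their total processing time is at most $13|I_a|$.

This arc belongs to *layer* $a$. Its weight is that total divided by $13|I_a|$. Paths from $(0,0)$ to $(A,|Q|)$ correspond to placements of $Q$ with congestion at most 13.

By linear programming, find a unit flow between these two nodes in each chain's graph, subject to one joint constraint per layer: the sum of flow times weight over all arcs of that layer is at most 1. If there is no solution, the instance is not feasible by Lemma 14(c).

Otherwise, decompose each flow into polynomially many paths. Consider choosing one path per chain, independently, with probability equal to its flow. Let $X_{Q,a}\in[0,1]$ be the weight of the arc that $Q$ uses in layer $a$, and put $\mu_a=\sum_Q\mathbb E X_{Q,a}$. Then $\mu_a\le1$. A path of $Q$ has at most $|Q|$ arcs of positive weight, so $\sum_a\mu_a\le n$.

Let $\theta=\lceil\log(2n)\rceil$ and
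$$\Phi=\sum_a\Bigl(\prod_Q(1+\theta X_{Q,a})-1\Bigr).$$
Independence and convexity give
$$\mathbb E\Phi\le\sum_a(e^{\theta\mu_a}-1)\le\sum_a\mu_a(e^\theta-1)\le n(e^\theta-1).$$
Conditional expectations of $\Phi$ can be computed exactly from the product formula. We can therefore fix the paths one chain at a time without increasing the expectation. This gives paths with $\Phi\le n(e^\theta-1)$.

Every summand of $\Phi$ is nonnegative, and $(1+\theta)^x\le1+\theta x$ for $x\in[0,1]$. For each $a$ we obtain $(1+\theta)^{\sum_QX_{Q,a}}\le ne^\theta$. The chosen paths thus form a placement of congestion at most
$$13\,\frac{\theta+\ln n}{\ln(1+\theta)}=O\Bigl(\frac{\log n}{\log\log n}\Bigr).$$
Lemma 14(b) turns it into a schedule. ∎

### 6.3. Trading speed for time

**Theorem 16.** *For every integer $1\le s\le k$, the problem $1|\mathrm{chains}(k),r_j,d_j|*$ has an $s$-speed algorithm with running time $n^{O(k/s)}\cdot\mathrm{poly}(\log(2d_{\max}))$.*

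*Proof.* If $s<26$, use the exact $n^{O(k)}$ algorithm of Dvořák et al. (2026). Otherwise put $\ell=\lceil26k/s\rceil$. Split the chains into at most $\lceil s/26\rceil\le s/13$ groups of at most $\ell$ chains each. Compute the cells from the whole instance.

For each group, search for a placement of its jobs with congestion at most 13. This is a path problem as in Theorem 15, where a node now records a position in every chain of the group. There are at most $(A+1)(n+1)^\ell$ nodes.

If some group has no such placement, the instance is not feasible by Lemma 14(c). Otherwise the union of the placements has congestion at most $s$, and Lemma 14(b) applies. ∎

### 6.4. Bounded width or bounded processing times

**Theorem 17.** *The problem $1|\mathrm{prec},r_j,d_j|*$ has a polynomial-time $\min\{13w,p_{\max}\}$-speed algorithm.*

*Proof.* For speed $p_{\max}$, replace all processing times by 1. A feasible instance stays feasible, and the new instance can be solved in polynomial time (Simons, 1978). At speed $p_{\max}$, every original job fits into its unit interval.

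For speed $13w$, partition the jobs into $w$ chains (Dilworth, 1950) and process them in topological order. Give job $j$ the earliest cell $I_a$ that meets three conditions:

- it lies inside the window of $j$;
- it is not earlier than the cell of any predecessor of $j$;
- the jobs of the chain of $j$ placed there, including $j$, have total processing time at most $13|I_a|$.

If there is no such cell, report infeasibility. If all jobs are placed, the congestion is at most $13w$.

Suppose that the instance is feasible, and let $\varphi^*$ be a placement from Lemma 14(c). We show inductively that the cell with index $a=\varphi^*(j)$ is eligible for $j$, so that the greedy choice satisfies $\varphi(j)\le\varphi^*(j)$. The first condition is immediate. Every predecessor $i$ has $\varphi(i)\le\varphi^*(i)\le a$, which gives the second. If $\varphi(i)=a$ for a predecessor $i$, then also $\varphi^*(i)=a$, which gives the third. ∎

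For each fixed $p_{\max}$, Theorem 7(a) shows that speed $p_{\max}$ is optimal up to an absolute constant factor unless P = NP. Under ETH, Corollary 11 shows that $13w$ cannot be replaced by $o(w)$, even in FPT time.

## 7. Consequences for designing RPA scheduling algorithms

### 7.1. Queues with uniform workload

The lower bounds need queues that mix short and long items. If all items in each queue have the same processing time, constant speed suffices.

To see this, tighten the windows as in Section 6, drop the precedences, and run the algorithm of Bansal et al. (2007). Suppose that $i\prec j$ but $j$ runs first. The two jobs have equal length, $r_i\le r_j$ and $d_i\le d_j$, so they can exchange intervals. Repeating this restores the order of every queue.

### 7.2. Merging items and grouping queues

Dvořák et al. suggest merging consecutive items into larger jobs. Lemma 14 tells how large the batches may be. At speed 13, every feasible instance has a schedule in which each queue contributes at most one uninterrupted batch to each cell.

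They also suggest limiting the number of queues that are scheduled together. Theorem 16 gives this strategy a guarantee: groups can be solved separately on common cells, at a cost of 13 units of speed per group. Under ETH, Theorem 10 shows that no other method improves the resulting exponent by more than a constant factor.

## 8. Conclusion

Unless P = NP, polynomial-time scheduling of chains with time windows on one machine needs speed $\Theta(\log n/\log\log n)$. Under ETH, speed $s$ reduces the exponent for $k$ chains from $\Theta(k)$ to $\Theta(k/s)$ and no further. Three questions remain.

First, what is the right speed for general precedences, and for trees? Unless NP ⊆ QP, Theorems 13 and 15 separate general precedences from chains.

Second, how do machines trade against speed? The reduction in Theorem 7 reaches $m^2s=\Theta(\log n/\log\log n)$. We do not know a matching algorithm for growing $m$.

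Third, is $\mathrm{Gap}(1,s)$ XNLP-hard parameterized by $k$ for every constant $s$? Alternatively, constant speed might permit an algorithm with running time $n^{f(k)}$ and polynomial space.
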